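# Stochastic Submodular Minimization with Logarithmically Many Evaluations per Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of the expectation of a random bounded submodular function on $n$ elements, when each sample can be evaluated at only $k$ sets. Ito (2019) proved that the number of samples needed for error $\alpha$ lies between $(n+n^2/2^k)/\alpha^2$ and $(n+n^2/k)/\alpha^2$, and left this gap open. We show that the benefit of additional evaluations is exponential. When the $k$ sets are chosen simultaneously, $\tilde O\big((n+n^2/2^k)/\alpha^2+n/(k\alpha^3)\big)$ samples suffice, which closes the gap up to logarithmic factors for all $n$ and $k$ at any fixed accuracy. When they are chosen sequentially, $O(\log n)$ evaluations per sample attain the full-information bound $\tilde\Theta(n/\alpha^2)$ at every accuracy. This reduces the total number of evaluations from $O(n^2/\alpha^2)$ to the optimal $\tilde\Theta(n/\alpha^2)$. The sequential result rests on an unbiased estimator of any vertex of the base polytope that uses $O(\log n)$ evaluations and has second moment $O(\log^3 n)$.

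## 1 Introduction

Submodular losses arise in segmentation, clustering and structured sparsity [3]. In learning problems the objective is usually an expectation, where each example contributes its own submodular loss. The learner sees this loss only by evaluating it, and evaluations can be expensive.

The standard method is stochastic subgradient descent on the Lovász extension. It needs $O(n/\alpha^2)$ samples for error $\alpha$, which is optimal, but it evaluates every sample at $n+1$ sets [13]. Ito [15] asked what is possible with only $k$ evaluations per sample. For $T$ samples and $2\le k\le n+1$, he obtained error $O(n/\sqrt{kT})$ and a lower bound of $\Omega\big(\min\{1,\,n/\sqrt{2^kT}+\sqrt{n/T}\}\big)$. These bounds agree for $k=O(1)$ and for $k=\Theta(n)$. The intermediate case was left open.

They thus place the number of evaluations that is as good as full information anywhere between about $\log n$ and about $n$. Moreover, the upper bound spends order $n^2/\alpha^2$ evaluations in total, whatever the value of $k$.

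### 1.1 Our Results

We distinguish two protocols. With *simultaneous* evaluations, as in [15], all $k$ sets are chosen before any value of the current sample is revealed. With *sequential* evaluations, each set may depend on the values already seen. Table 1 summarizes our bounds. All our algorithms run in polynomial time, and they also give regret bounds against arbitrary sequences of functions.

| Resource | Previous upper bound | New upper bound | Lower bound |
|---|---|---|---|
| Samples, simultaneous | $\frac{n+n^2/k}{\alpha^2}$ | $\frac{n+n^2/2^k}{\alpha^2}+\frac{n}{k\alpha^3}$ (Thm. 3.4) | $\frac{n+n^2/2^k}{\alpha^2}$ [15] |
| Samples, sequential | $\frac{n+n^2/k}{\alpha^2}$ | $\frac{n+n^2/2^{k/3}}{\alpha^2}$ (Cor. 5.4) | $\frac{n+n^2/2^k}{\alpha^2}$ (Thm. 4.1) |
| Total evaluations, sequential | $\frac{n^2}{\alpha^2}$ | $\frac{n}{\alpha^2}$ (Cor. 5.4) | $\frac{n}{\alpha^2}$ [15] |

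*Table 1: Cost of expected error $\alpha$, for $k\ge2$ and $\alpha$ below an absolute constant. Factors polylogarithmic in $n$ are omitted. Previous upper bounds are from [13, 15].*

The first row is tight whenever $\alpha\ge 1/\big(k(1+n2^{-k})\big)$, and in particular for every $k$ when $\alpha\ge1/\mathrm{polylog}(n)$. At such accuracies, $(1+o(1))\log_2n$ evaluations per sample are necessary and sufficient to match full information up to logarithmic factors. The second row is tight at every accuracy once $k\ge3\log_2n$. The third row is always tight.

In Section 3, we treat simultaneous evaluations. We first consider set functions whose coordinatewise Lipschitz constants have a small sum. A randomized telescoping sum of one-sparse decoders gives an unbiased gradient estimate for $2^b$ elements from only $b+3$ evaluations. For a submodular function, these Lipschitz constants can sum to $\Omega(n)$. We prove that once the elements are assigned to noisy levels and the function is restricted to the levels, the sum has constant second moment.

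In Section 4, we verify that the lower bound of [15] also holds for sequential evaluations.

In Section 5, we use sequential evaluations to remove the bias caused by the noise. We show that a riffle of the order changes a greedy vector, on average, by a difference of two nonnegative vectors. Both can be sampled by binary search. Since $\lceil\log_2n\rceil$ riffles turn any order into a uniformly random one, the problem reduces to the estimator of Section 3. For objectives with a minimizer of size $s$, this yields an algorithm with $O(s\log^4n/\alpha^2)$ evaluations, which can be far fewer than $n$.

### 1.2 Related Work

Hazan and Kale [13] introduced online submodular minimization. The bound on the $\ell_1$-norm of greedy vectors appears there and in [16]. Closest to our work is [15], whose estimator subsamples the chain of sets that defines a subgradient. Noisy oracles whose realizations need not be submodular are studied in [15, 9]; we do not consider them. For convex losses in Euclidean geometry, $k$ evaluations per sample reduce the sample complexity by a factor linear in $k$ [7].

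For one fixed function, Chakrabarty, Lee, Sidford and Wong [5] and Axelrod, Liu and Sidford [2] use binary search to sample differences of subgradients whose signs are known. The latter work obtains $\tilde O(n/\alpha^2)$ evaluations. Both methods start from an exactly computed subgradient and amortize its cost over many steps, which is not possible when every step sees a new function. We use their binary search idea in Section 5.

Randomized telescoping is a standard debiasing device [4]. Ghazi, Guzmán, Kamath, Kumar and Manurangsi [11] apply it to sparse-recovery estimates of gradients, a combination we also use. Our decoder relies on bit tests [6] and subsampling at geometric rates [14], both from the streaming literature. Random bipartitions are a classical tool for submodular functions [10], and our riffles are the inverse shuffles of [1].

### 1.3 Future Directions

Our bounds are not tight for simultaneous evaluations when $\alpha\ll1/\big(k(1+n2^{-k})\big)$: we do not know whether the term $n/(k\alpha^3)$ is needed. One obstacle is the family $f_a(S)=\mathbf 1[S\cap\{a,\dots,n\}\ne\emptyset]$, which $k$ simultaneous evaluations split into at most $k+1$ classes. At the same small accuracies, our sequential bounds for $k<3\log_2n$ differ by a factor of 3 in the exponent.

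## 2 Notation and Preliminaries

Let $V=[n]$ with $n\ge2$, and let $\ell=\lceil\log_2n\rceil$. We write $\|\cdot\|$ for the Euclidean norm, $a_+=\max\{a,0\}$ and $a_-=\max\{-a,0\}$. The symbol $\lesssim$ hides absolute constants, and $\tilde O$ hides powers of $\ell$.

For a set function $f$, let $\partial_if(S)=f(S\cup\{i\})-f(S\setminus\{i\})$. The function is *submodular* if every $\partial_if(S)$ is nonincreasing in $S$. Let $\mathcal F$ be the class of submodular functions $f:2^V\to[0,1]$. The *greedy vector* of any set function $f$ for an order $\sigma$ is
$$g^\sigma_i=\partial_if(\{j: j\text{ precedes }i\text{ in }\sigma\}).$$

**Fact 2.1** ([8, 17]). *Let $f\in\mathcal F$.*

*(a) For all $\sigma$ and $A\subseteq V$, we have $\sum_{i\in A}g_i^\sigma\le f(A)-f(\emptyset)$, with equality for $A=V$.*

*(b) For $y\in\mathbb R^n$, every order that sorts $y$ nonincreasingly maximizes $\langle g^\sigma,y\rangle$.*

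*(c) For $x\in[0,1]^n$ and $u$ uniform in $[0,1]$, we have $\mathbb Ef(\{i:x_i>u\})=f(\emptyset)+\max_\sigma\langle g^\sigma,x\rangle$.*

Applying (a) to $A=\{i:g_i^\sigma>0\}$ gives
$$\sum_i(g_i^\sigma)_+\le f(A)-f(\emptyset)\le1,\qquad\sum_i(g_i^\sigma)_-\le f(A)-f(V)\le1.\tag{1}$$

In round $t=1,\dots,T$, the learner chooses $X_t\subseteq V$ and then makes at most $k$ evaluations of $f_t\in\mathcal F$. Evaluations incur no loss. For a sequence fixed in advance and a given $s\in[n]$, the average regret is
$$\mathcal R_s=\max_{|A|\le s}\ \frac1T\sum_{t=1}^T\mathbb E[f_t(X_t)-f_t(A)].$$
In the stochastic problem, the $f_t$ are i.i.d. with mean $F$. The learner outputs a set $\hat X$, whose *error* is $\mathbb EF(\hat X)-\min F$. Suppose $F$ has a minimizer of size at most $s$, which always holds for $s=n$. Since $X_t$ is independent of $f_t$, a worst-case bound on $\mathcal R_s$ also bounds the error of $\hat X=X_t$ for a uniformly random $t$.

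**Definition 2.2.** A *$(\beta,\nu)$-estimator* takes $x\in[0,1]^n$ and oracle access to $f\in\mathcal F$. It returns a random vector $G$ such that $\mathbb EG$ is a convex combination of greedy vectors of $f$, and
$$\langle\mathbb EG,x\rangle\ge\max_\sigma\langle g^\sigma,x\rangle-\beta,\qquad\mathbb E\|G\|^2\le\nu .$$

**Proposition 2.3.** *One call per round to a $(\beta,\nu)$-estimator suffices to achieve $\mathcal R_s\le\sqrt{s\nu/T}+\beta$.*

The standard proof is in Appendix A.

## 3 Upper Bounds with Simultaneous Evaluations

### 3.1 An Unbiased Estimator under Bounded Differences

Let $h$ be any set function on a set $C$ with $|C|\le2^b$. Define
$$\lambda_i=\max_{X\subseteq C}|\partial_ih(X)|,\qquad\Lambda(h)=\sum_{i\in C}\lambda_i .$$
Pad $C$ to size $2^b$ with dummy elements on which $h$ does not depend. Identify $C$ with $\{0,1\}^b$ by a uniformly random bijection, and let $\pi$ be the lexicographic order.

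A *node* of depth $d$ is the set of elements with a given $d$-bit prefix. The nodes form a binary tree with root $C$. For a node $U$, let $P_U$ be the set of elements that precede $U$, and put
$$h_U(X)=h(P_U\cup X)-h(P_U),\qquad Y_U=h_U(U)=\sum_{i\in U}g_i^\pi .$$
Let $U^p$ consist of the elements of $U$ whose $p$-th bit is 1. We define the *winner* $w(U)\in U$ bit by bit. Its first $d$ bits are the prefix of $U$. For $p>d$, its $p$-th bit is 1 if and only if
$$|h_U(U^p)-Y_U|<|h_U(U^p)| .$$

**Algorithm 1** `Tree_Estimator`$(h,b)$

1. Draw the bijection, a uniform depth $d\in\{0,\dots,b\}$, and a uniform node $U$ of depth $d$.
2. If $d=0$, set $G=(b+1)\,Y_C\,e_{w(C)}$.
3. If $d\ge1$, let $W$ be the parent of $U$ and use one of two variants.
   - *Plain:* set $G=(b+1)2^d\,Y_U\,(e_{w(U)}-e_{w(W)})$.
   - *Hybrid:* let $z_p$ consist of the first $p$ bits of $w(U)$ followed by the last $b-p$ bits of $w(W)$. Draw $p\in[b]$ uniformly and set $G=b(b+1)2^d\,Y_U\,(e_{z_p}-e_{z_{p-1}})$.
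4. Return $G$ without its dummy coordinates.

**Lemma 3.1.** *Both variants choose their evaluations simultaneously and satisfy $\mathbb EG=\mathbb Eg^\pi$. The plain variant makes at most $2b+2$ evaluations and has $\mathbb E\|G\|^2\le72(b+1)^2\Lambda(h)^2$. The hybrid variant makes at most $b+3$ evaluations (two if $b=0$) and has $\mathbb E\|G\|^2\le72(b+1)^4\Lambda(h)^2$.*

*Proof.* **Evaluations.** For $d=0$ we need $h(\emptyset)$, $h(C)$ and $b$ bit tests. For $d\ge1$, three prefixes of $\pi$ determine $h(P_U)$, $h(P_W)$, $Y_U$ and $Y_W$. Each bit of a winner then costs at most one evaluation, and the first bit of $w(U)$ is free. The plain variant therefore needs at most $2b-1$ bit tests. The hybrid variant needs bits $1,\dots,p$ of $w(U)$ and bits $p,\dots,b$ of $w(W)$, hence at most $b$ tests. None of these sets depends on $h$.

**Mean.** Fix the bijection. Since $z_0=w(W)$ and $z_b=w(U)$, both variants have conditional mean
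$$Y_C\,e_{w(C)}+\sum_{U\ne C}Y_U\big(e_{w(U)}-e_{w(\mathrm{parent}(U))}\big).$$
An internal node $W$ with children $U,U'$ contributes $(Y_W-Y_U-Y_{U'})e_{w(W)}=0$. The leaves contribute $g^\pi$.

**Second moment.** Let $Q(W)=\sum\lambda_i\lambda_j$, summed over ordered pairs of distinct $i,j\in W$. We claim that for each child $U$ of $W$,
$$Y_U^2\,\mathbf 1[w(U)\ne w(W)]\le9\,Q(W).\tag{2}$$
Let $a$ maximize $\lambda_i$ over $W$, and let $r=\sum_{i\in W\setminus\{a\}}\lambda_i$. For every $i\in W$ we have $r\le\sum_{j\in W\setminus\{i\}}\lambda_j$, so $r^2\le Q(W)$. It suffices to show that $|Y_U|>3r$ implies $w(U)=w(W)=a$.

Suppose $|Y_U|>3r$. A child of $W$ that does not contain $a$ has $|Y|\le r$. Hence $a\in U$ and $|Y_W|>2r$. Let $Z\in\{U,W\}$.

- If $a\in Z^p$, then $|h_Z(Z^p)-Y_Z|\le r<|h_Z(Z^p)|$.
- If $a\notin Z^p$, then $|h_Z(Z^p)|\le r<|h_Z(Z^p)-Y_Z|$.

So every test returns the corresponding bit of $a$, which proves (2).

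Two distinct elements lie in the same node of depth $d-1$ with probability at most $2^{1-d}$. Summing (2) over the nodes of depth $d$ gives
$$\mathbb E\sum_{U}Y_U^2\,\mathbf 1[w(U)\ne w(\mathrm{parent}(U))]\le36\cdot2^{-d}\Lambda(h)^2 .$$
Each such node is drawn with probability $1/((b+1)2^d)$, and $\|e_i-e_j\|^2\le2$. In the plain variant, each depth $d\ge1$ thus contributes at most $72(b+1)\Lambda(h)^2$ to $\mathbb E\|G\|^2$. The root contributes at most $(b+1)\Lambda(h)^2$. The hybrid output also vanishes when $w(U)=w(W)$, so the same calculation applies with an extra factor $b^2$ for $d\ge1$. ∎

### 3.2 From Submodularity to Bounded Differences

Let $\xi_1,\dots,\xi_n$ be independent with $\Pr[\xi_i=m]=2^{-|m|}/3$ for $m\in\mathbb Z$. Give element $i$ the *level* $\tau_i=\xi_i+c_i$, where the $c_i$ are fixed integers. Write $S_{<m}=\{j:\tau_j<m\}$ and $S_{\le m}=\{j:\tau_j\le m\}$. For $f\in\mathcal F$, define
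$$\overline\lambda_i=\big(\partial_if(S_{<\tau_i})\big)_+,\qquad\underline\lambda_i=\big(\partial_if(S_{\le\tau_i})\big)_-,\qquad\Lambda=\sum_i(\overline\lambda_i+\underline\lambda_i).$$
By submodularity,
$$|\partial_if(X)|\le\overline\lambda_i+\underline\lambda_i\quad\text{whenever }S_{<\tau_i}\subseteq X\subseteq S_{\le\tau_i}.\tag{3}$$

**Lemma 3.2.** $\mathbb E\Lambda^2\le72$.

*Proof.* For $R\subseteq V$ and $i\in R$, let $a_i^R=\big(\partial_if(R\cap S_{\le\tau_i})\big)_+$. Consider an order $\sigma$ that starts with the elements of $R$, sorted by level. The predecessors of $i\in R$ lie in $R\cap S_{\le\tau_i}$, so $a_i^R\le(g_i^\sigma)_+$. By (1),
$$\sum_{i\in R}a_i^R\le1.\tag{4}$$
Also, $\Pr[\tau_i=m]\le2\Pr[\tau_i=m-1]$, so every nonnegative function $\Phi$ satisfies
$$\mathbb E\Phi(\tau_i)\le2\,\mathbb E\Phi(\tau_i+1).\tag{5}$$

We expand $\big(\sum_i\overline\lambda_i\big)^2$. For a diagonal term, condition on all levels except $\tau_i$. Then (5) gives $\mathbb E\overline\lambda_i^2\le\mathbb E\overline\lambda_i\le2\,\mathbb Ea_i^V$. By (4), the diagonal terms sum to at most 2.

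For $i\ne j$, submodularity gives
$$\overline\lambda_i\overline\lambda_j\le\big(\partial_if(S_{<\tau_i}\setminus\{i,j\})\big)_+\,\big(\partial_jf(S_{<\tau_j}\setminus\{i,j\})\big)_+ .$$
Given the other levels, the first factor depends only on $\tau_i$ and the second only on $\tau_j$. Applying (5) to each yields
$$\mathbb E\overline\lambda_i\overline\lambda_j\le4\,\mathbb E[\rho_{ij}\rho_{ji}],\qquad\text{where }\rho_{ij}=\big(\partial_if(S_{\le\tau_i}\setminus\{i,j\})\big)_+ .$$
Let $R$ be a uniformly random subset of $V$. With probability $1/4$ we have $i\in R$ and $j\notin R$. In that case submodularity gives $\rho_{ij}\le a_i^R$ and $\rho_{ji}\le a_j^{R^c}$. By (4), for every value of the levels,
$$\sum_{i\ne j}\rho_{ij}\rho_{ji}\le4\,\mathbb E_R\Big[\sum_{i\in R}a_i^R\sum_{j\in R^c}a_j^{R^c}\Big]\le4 .$$
Hence $\mathbb E\big(\sum_i\overline\lambda_i\big)^2\le18$.

Applying this bound to the function $S\mapsto f(V\setminus S)$ in $\mathcal F$, with levels $-\tau_i$, gives $\mathbb E\big(\sum_i\underline\lambda_i\big)^2\le18$. Therefore $\mathbb E\Lambda^2\le2(18+18)$. ∎

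### 3.3 Accuracy Guarantees

The next algorithm has integer parameters $L,b\ge0$.

**Algorithm 2** `Level_Estimator`$(f,x,L,b)$

1. Draw the levels $\tau_i=\xi_i-\lfloor Lx_i\rfloor$.
2. Shuffle each nonempty level uniformly and cut it into consecutive pieces of size $2^b$, the last possibly smaller. List all pieces $C_1,\dots,C_K$ by nondecreasing level.
3. Let $h_m(X)=f(C_1\cup\dots\cup C_{m-1}\cup X)$ for $X\subseteq C_m$.
4. Draw $m\in[K]$ uniformly. Return $K\cdot{}$`Tree_Estimator`$(h_m,b)$, extended by zero outside $C_m$.

**Lemma 3.3.** *The output of Algorithm 2 satisfies $\mathbb EG=\mathbb Eg^\sigma$ for a random order $\sigma$. If $L=0$, this order is uniform. If $L\ge1$, then*
$$\langle\mathbb EG,x\rangle\ge\max_{\sigma'}\langle g^{\sigma'},x\rangle-\frac{4(\ell+3)}L .$$
*Moreover, $\mathbb E\|G\|^2\lesssim(b+1)^c\,(L+\ell+n2^{-b})$, where $c=2$ for the plain variant and $c=4$ for the hybrid variant.*

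*Proof.* **Mean.** Let $\sigma$ list $C_1,\dots,C_K$ in turn, each in an independent uniform order. The restriction of $g^\sigma$ to $C_m$ is the greedy vector of $h_m$ for a uniform order. Lemma 3.1 therefore gives $\mathbb EG=\mathbb Eg^\sigma$. If $L=0$, the law of $\sigma$ is invariant under permutations of $V$, so it is uniform.

**Bias.** If $L\ge1$, then $\sigma$ sorts $y=-\tau/L$ nonincreasingly, and $\|y-x\|_\infty\le(1+\|\xi\|_\infty)/L$. By Fact 2.1(b) and (1), every order $\sigma'$ satisfies
$$\langle g^\sigma,x\rangle\ge\langle g^{\sigma'},x\rangle-4\|y-x\|_\infty .$$
For integers $m\ge0$ we have $\Pr[\|\xi\|_\infty>m]\le n2^{-m}$. Thus $\mathbb E\|\xi\|_\infty\le\ell+2$, which proves the bias bound.

**Second moment.** By (3), $\sum_m\Lambda(h_m)\le\Lambda$. Given the levels and the pieces, Lemma 3.1 bounds the second moment by
$$72(b+1)^c\,K\sum_m\Lambda(h_m)^2\le72(b+1)^c\,K\Lambda^2 .$$
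If $\|\xi\|_\infty\le4\ell$, then $K\le L+1+8\ell+n2^{-b}$. The complementary event has probability at most $n^{-3}$, and $K\Lambda^2\le4n^3$ always. Lemma 3.2 now gives
$$\mathbb E[K\Lambda^2]\le72(L+1+8\ell+n2^{-b})+4 .\qquad∎$$

**Theorem 3.4.** *For all $k\ge2$, $s\in[n]$ and $T\ge1$, there is an algorithm with $k$ simultaneous evaluations per round such that*
$$\mathcal R_s\lesssim\ell^{5/2}\left[\sqrt{\frac sT\Big(1+\frac n{2^k}\Big)}+\Big(\frac s{kT}\Big)^{1/3}\right].$$
*In particular, $\tilde O\big((n+n^2/2^k)/\alpha^2+n/(k\alpha^3)\big)$ samples suffice for error $\alpha$.*

*Proof.* We may assume $kT\ge s$, since $\mathcal R_s\le1$. Set
$$b=\min\{(k-3)_+,\ell\},\qquad q=\max\Big\{1,\Big\lfloor\frac k{b+3}\Big\rfloor\Big\},\qquad L=\big\lceil(kT/s)^{1/3}\big\rceil .$$
Average $q$ independent runs of Algorithm 2 with the hybrid variant. By Lemma 3.1, this takes at most $k$ simultaneous evaluations.

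We have $q\gtrsim k/\ell$ and $n2^{-b}\le1+8n2^{-k}$, and $\|\mathbb EG\|\le2$ by (1). By Lemma 3.3, the average is a $(\beta,\nu)$-estimator with $\beta\lesssim\ell/L$ and
$$\nu\lesssim1+\frac{\ell^4}q\big(L+\ell+n2^{-b}\big)\lesssim\ell^5\Big(1+\frac n{2^k}+\frac Lk\Big).$$
Both $1/L$ and $\sqrt{sL/(kT)}$ are $O\big((s/(kT))^{1/3}\big)$, so Proposition 2.3 completes the proof. ∎

## 4 Lower Bounds with Sequential Evaluations

For simultaneous evaluations, the following bound is due to Ito [15]. We include a proof that covers sequential evaluations. It is the usual argument for estimating a distribution from $k$ bits per sample [12].

**Theorem 4.1.** *For every algorithm with $k$ sequential evaluations on each of $T$ samples, there is a distribution on $\mathcal F$ under which its error is at least a constant times*
$$\min\left\{1,\sqrt{\frac nT\Big(1+\frac n{2^k}\Big)}\right\}.$$

*Proof.* Let $M=\min\{2^k,2n\}$ and $\gamma=\min\{1/2,\,n/\sqrt{8TM}\}$. Consider the $2n$ functions $f_{i,+}(S)=\mathbf 1[i\in S]$ and $f_{i,-}(S)=\mathbf 1[i\notin S]$. For $z\in\{\pm1\}^n$, give $f_{i,\pm}$ probability $(1\pm\gamma z_i)/(2n)$. The mean function is minimized by $\{i:z_i=-1\}$, and each misplaced element costs $\gamma/n$. We draw $z$ uniformly, so we may assume that the algorithm is deterministic.

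Given the history, the $k$ binary answers in a round partition the $2n$ functions into at most $M$ nonempty cells. A cell $E$ has probability at least $|E|/(4n)$ under every $z$. Flipping $z_i$ changes this probability by at most $\gamma/n$, and changes it for at most $|E|$ indices $i$. We bound KL divergence by $\chi^2$ divergence. The divergences between the answers under $z$ and under its $n$ neighbors then sum to at most
$$\sum_E|E|\cdot\frac{\gamma^2}{n^2}\cdot\frac{4n}{|E|}\le\frac{4M\gamma^2}n .$$
By the chain rule, the corresponding sum for full transcripts is at most $4TM\gamma^2/n\le n/2$.

By Pinsker's and Jensen's inequalities, the total variation distance between neighboring transcripts is at most $1/2$ on average over $i$. The output therefore misplaces at least $n/4$ elements in expectation, and its error is at least $\gamma/4$. ∎

## 5 Optimal Rates with Sequential Evaluations via Riffles

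We now estimate $g^\sigma$ without bias for any prescribed order $\sigma$. Let $S_m$ be the set of the first $m$ elements of $\sigma$. For $R\subseteq V$, the *riffle* $\sigma_R$ lists $R$ and then $R^c$, each in the order $\sigma$. For $0\le m\le n$, define
$$D^\cap(m)=f(S_m\cap R)+f(S_m\cap R^c)-f(S_m),$$
$$D^\cup(m)=f(S_m)-f(S_m\cup R)-f(S_m\cup R^c).$$
If $i$ is the $m$-th element of $\sigma$, put $v_i^\cap=D^\cap(m)-D^\cap(m-1)$ and $v_i^\cup=D^\cup(m)-D^\cup(m-1)$.

**Lemma 5.1.** *For $f\in\mathcal F$, the vectors $v^\cap$ and $v^\cup$ are nonnegative, each has sum at most 2, and*
$$g^\sigma=\tfrac12\big(g^{\sigma_R}+g^{\sigma_{R^c}}\big)+\tfrac12\big(v^\cup-v^\cap\big).$$

*Proof.* Let $i$ be the $m$-th element. The statement is symmetric in $R$ and $R^c$, so assume $i\in R$. The predecessors of $i$ form the set $S_{m-1}\cap R$ in $\sigma_R$, and the set $S_{m-1}\cup R^c$ in $\sigma_{R^c}$. Therefore
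$$v_i^\cap=g_i^{\sigma_R}-g_i^\sigma,\qquad v_i^\cup=g_i^\sigma-g_i^{\sigma_{R^c}} .$$
Both are nonnegative by submodularity, and subtracting them gives the identity. The entries of either vector sum to $f(R)+f(R^c)-f(V)-f(\emptyset)\le2$. ∎

**Lemma 5.2.** *Let $v\in\{v^\cap,v^\cup\}$ and let $b\ge0$ be an integer. With at most $3b+12$ sequential evaluations, one can generate a one-sparse vector $\hat v$ with $\mathbb E\hat v=v$ and $\mathbb E\|\hat v\|^2\le4\lceil n2^{-b}\rceil$.*

*Proof.* The mass $v(I)=\sum_{i\in I}v_i$ of an interval $I$ of $\sigma$ is a difference of two values of the corresponding function $D$. Compute $\kappa=v(V)$, and return 0 if $\kappa=0$.

Otherwise, start from $V$ and bisect $b$ times, stopping early at a singleton. At each step, keep one half with probability proportional to its mass. This selects an interval $I$ from a fixed partition with probability $v(I)/\kappa$, and $|I|\le\lceil n2^{-b}\rceil$. Draw $i\in I$ uniformly and return
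$$\hat v=\frac{\kappa\,|I|\,v_i}{v(I)}\,e_i .$$
Then $\mathbb E\hat v=v$, and
$$\mathbb E\|\hat v\|^2=\kappa\sum_{I:\,v(I)>0}\frac{|I|}{v(I)}\sum_{i\in I}v_i^2\le\kappa^2\lceil n2^{-b}\rceil .$$
We used at most $b+4$ values of $D$, each costing three evaluations. ∎

**Algorithm 3** `Riffle_Estimator`$(f,\sigma,b)$

1. With probability $1/2$, return $2G_0$, where $G_0={}$`Level_Estimator`$(f,0,0,b)$ uses the plain variant.
2. Otherwise, draw a uniformly random injection $\omega:V\to\{0,1\}^\ell$. Let $R_j=\{i:\omega(i)_j=0\}$. Set $\sigma_0=\sigma$ and $\sigma_j=(\sigma_{j-1})_{R_j}$ for $j\in[\ell]$.
3. Draw $j\in[\ell]$ uniformly. Let $v^{\cap,j},v^{\cup,j}$ be the vectors of Lemma 5.1 for $(\sigma_{j-1},R_j)$.
4. Return $2\ell\,\hat v^{\cup,j}$ or $-2\ell\,\hat v^{\cap,j}$ with equal probability, generated by Lemma 5.2.

**Theorem 5.3.** *For every $f\in\mathcal F$, every order $\sigma$ and every $b\in\{0,\dots,\ell\}$, Algorithm 3 makes at most $3b+12$ sequential evaluations. Its output has at most two nonzero entries and satisfies*
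$$\mathbb EG=g^\sigma,\qquad\mathbb E\|G\|^2\lesssim\ell^2\big(\ell+n2^{-b}\big).$$

*Proof.* The number of evaluations and the sparsity follow from Algorithm 1 and Lemmas 3.1 and 5.2.

Flipping the $j$-th bit of every label preserves the law of $\omega$, leaves $\sigma_{j-1}$ unchanged, and exchanges $R_j$ with $R_j^c$. Taking expectations in Lemma 5.1 thus gives
$$\mathbb Eg^{\sigma_{j-1}}=\mathbb Eg^{\sigma_j}+\tfrac12\,\mathbb E\big[v^{\cup,j}-v^{\cap,j}\big].$$
The $\ell$ riffles perform a radix sort of the distinct labels $\omega(i)$, so $\sigma_\ell$ is uniform. By Lemma 3.3, $\mathbb Eg^{\sigma_\ell}=\mathbb EG_0$. Summing over $j$,
$$g^\sigma=\mathbb EG_0+\tfrac12\sum_{j=1}^\ell\mathbb E\big[v^{\cup,j}-v^{\cap,j}\big]=\mathbb EG .$$
Finally, Lemmas 3.3 and 5.2 give
$$\mathbb E\|G\|^2\le2\,\mathbb E\|G_0\|^2+8\ell^2\lceil n2^{-b}\rceil\lesssim\ell^2\big(\ell+n2^{-b}\big).\qquad∎$$

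**Corollary 5.4.** *For all $k\ge2$, $s\in[n]$ and $T\ge1$, there is an algorithm with $k$ sequential evaluations per round such that*
$$\mathcal R_s\lesssim\ell^{3/2}\sqrt{\frac sT\Big(1+\frac n{2^{k/3}}\Big)} .$$
*If $F$ has a minimizer of size at most $s$, then $O(s\,\ell^4/\alpha^2)$ evaluations in total suffice for error $\alpha$. For $\alpha$ below an absolute constant, $\Omega(s/\alpha^2)$ evaluations are necessary.*

*Proof.* Let $\sigma$ sort $x$ nonincreasingly. For $k\ge12$, use Algorithm 3 with $b=\min\{\lfloor k/3\rfloor-4,\ell\}$. For $k<12$, return $n\,g_i^\sigma e_i$ for a uniform $i$, which takes two evaluations and has second moment at most $2n$ by (1). In both cases we have a $(0,\nu)$-estimator with $\nu\lesssim\ell^3(1+n2^{-k/3})$, and Proposition 2.3 applies. Taking $k=3\ell+12$ gives the bound on total evaluations.

For the lower bound, an algorithm with $N$ evaluations inspects at most $N$ samples. Apply Theorem 4.1 to functions of the first $s$ elements, with $k=2^s$ so that each inspected sample is revealed entirely. ∎

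## Appendix A: Analysis of Biased Subgradient Descent

*Proof of Proposition 2.3.* We follow [13]. Let $x^1=0$ and $\eta=\sqrt{s/(\nu T)}$. In round $t$, choose $X_t=\{i:x_i^t>u_t\}$ with a fresh uniform $u_t\in[0,1]$. Obtain $G_t$ from the estimator at $(f_t,x^t)$, and let $x^{t+1}$ be the Euclidean projection of $x^t-\eta G_t$ onto $[0,1]^n$.

Fix $A$ with $|A|\le s$. Fact 2.1(a), Fact 2.1(c) and Definition 2.2 give
$$\mathbb E[f_t(X_t)-f_t(A)]\le\mathbb E\langle G_t,x^t-\mathbf 1_A\rangle+\beta .$$
Since projection is nonexpansive,
$$\langle G_t,x^t-\mathbf 1_A\rangle\le\frac{\|x^t-\mathbf 1_A\|^2-\|x^{t+1}-\mathbf 1_A\|^2}{2\eta}+\frac\eta2\|G_t\|^2 .$$
Summing over $t$ and using $\|x^1-\mathbf 1_A\|^2\le s$ yields
$$\mathcal R_s\le\frac s{2\eta T}+\frac{\eta\nu}2+\beta=\sqrt{\frac{s\nu}T}+\beta .\qquad∎$$
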